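# The total precision of approximate iterations for the matrix square root

Claude

*Autonomous unpublished manuscript*

**Abstract** In an approximate iteration every intermediate matrix is truncated, and the number of retained digits may vary between operations. By tightening the tolerance gradually, one obtains $b$ digits of the inverse of a well-conditioned positive definite matrix while retaining $O(b)$ digits in total. We show that this is impossible for the square root. We consider real symmetric matrices with a sufficiently dense spectrum, and all programs made of linear combinations, products and inverses that are accurate for every choice of truncation errors within their tolerances. If the coefficients and the exact intermediate results are bounded by $e^{\sqrt b}$, then for large $b$ more than $\frac1{40}b\log_2b$ digits must be retained. Without this growth restriction we prove a lower bound of order $b\log\log b$. Both bounds also hold for the sign function, the logarithm and the powers $A^p$ with $0<|p|<1$. For well-conditioned square roots, the order $b\log b$ is attained by the coupled Newton–Schulz iteration at full accuracy. In this case we also determine, up to a constant factor, how many operations must exceed a given precision, and we show that the logarithmic factor disappears if an operation with $L$ digits costs $L^\gamma$ with $\gamma>1$.

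**Mathematics Subject Classification (2020)** 65F60 · 65G50 · 65Y20 · 68Q17

## 1 Introduction

Functions $f(A)$ of large structured matrices are often computed by iterations in which each intermediate matrix is replaced by a data-sparse approximation. The size of this approximation depends on the truncation tolerance $u$. In typical applications of the Kronecker and hierarchical formats, the rank grows like $\log(1/u)$, that is, like the number of retained digits. The sum of these numbers over all operations is therefore a natural measure for the amount of data produced. We call it the *total precision*.

As an example, take the shifted two-dimensional Laplacian

$$A=I\otimes I+T\otimes I+I\otimes T,\qquad T=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}.\tag{1.1}$$

Its spectrum lies in $[1,9]$. Let the required accuracy be $\varepsilon=e^{-b}$, for instance $\varepsilon=n^{-2}$. The Newton iteration

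$$X_{k+1}=X_k(2I-AX_k)\tag{1.2}$$

reaches $A^{-1}$ to this accuracy in $O(\log b)$ steps. It corrects earlier errors, so step $k$ needs only $O(2^k)$ digits, and the total precision is $O(b)$.

The coupled iteration

$$Y_{k+1}=\tfrac12Y_k(3I-Z_kY_k),\qquad Z_{k+1}=\tfrac12(3I-Z_kY_k)Z_k\tag{1.3}$$

likewise yields $\sqrt A$ in $O(\log b)$ steps. Here, however, an early error changes the limit. If all steps are carried out at full accuracy, the total precision is of order $b\log b$.

Can the extra factor $\log b$ be saved by a better choice of tolerances, by corrections based on the residual $A-X^2$, or by a different iteration? For worst-case truncation errors, and under a weak restriction on the size of intermediate quantities, the answer is negative.

Hackbusch, Khoromskij and Tyrtyshnikov [5] proved that a quasi-optimal truncation preserves the order of a locally superlinear iteration, down to the level at which the result can be represented. Following [15], they recommend tightening the tolerance during the iteration. They verify their assumptions for (1.2) and for a Newton method for $\sqrt A$ that solves a Lyapunov equation in each step. They leave the analysis of (1.3) open. For numbers, gradual tightening is the classical technique of precision doubling, and it works for reciprocals and square roots alike [3].

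The effect of non-commuting perturbations on square root iterations was analysed by Higham [6–8]. Upper bounds for the working precision of the Newton sign iteration are given in [1]. Gao, Kressner and Shao [4] recently proposed a mixed precision method for $\sqrt A$, which solves Sylvester equations in low precision and converges at least linearly. These results concern particular methods. Lower bounds for whole classes of algorithms, as in [11,12], count operations. An operation count of order $\log b$ does not distinguish (1.3) from (1.2), and we know of no earlier lower bound for the total precision of a matrix square root beyond the trivial order $b$.

The main result of this paper is a lower bound of order $b\log b$. It holds for every program of linear combinations, products and inverses whose coefficients and exact intermediate results are bounded by $e^{\sqrt b}$. The program may be tailored to the symmetric matrix $A$, whose eigenvalues must be $e^{-\sqrt b}$-dense in two fixed intervals. For (1.1) this means $n\ge4\pi e^{\sqrt b}$, which holds for $\varepsilon=n^{-2}$ and large $n$. More generally, suppose that an operation retaining $L$ digits costs $L^\gamma$. Table 1 gives the resulting optimal costs.

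**Table 1** Order of the optimal cost of $b$ digits, for well-conditioned positive definite matrices with dense spectrum and programs obeying the growth bound

| | $0<\gamma\le1$ | $\gamma>1$ |
|---|---|---|
| $A^{-1}$, without using inversions | $b^\gamma$ | $b^\gamma$ |
| $\sqrt A$, with or without inversions | $b^\gamma\log b$ | $b^\gamma$ |

The lower bounds limit what can be guaranteed from the sizes of the truncation errors. They do not assert that a particular truncation operator commits the worst errors. Transposition and access to individual entries are not among the permitted operations.

Several ingredients have earlier sources. Error propagation along the paths of a graph is described by Bauer [2]. Bounds on the coefficients and deletions in linear networks are familiar from Morgenstern [13] and Valiant [16]. Separable approximation of the Cauchy kernel on a product domain is settled by Moussa [14]. We need a cruder statement on arbitrary dense subsets, and obtain it by the counting argument of Kővári, Sós and Turán [10]. The upper bound for $\gamma>1$ uses the recursive refinement of Kiełbasiński [9]. The principal new step is Lemma 2.4, which extracts a small and still accurate part from a network that tolerates errors.

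The paper is arranged as follows. In Sect. 2 we prove the lower bounds under a condition on the divided differences of $f$, first with the growth restriction and then without it. In Sect. 3 we verify this condition. Section 4 contains the matching iterations.

## 2 Main result

### 2.1 Programs with truncation

Throughout, $A$ is real symmetric, $f$ is a real function defined on its spectrum, and $\|\cdot\|$ is the spectral norm. Logarithms without a base are natural.

A *program* is a list of $m$ operations with tolerances $u_1,\dots,u_m\in(0,1]$. Operation $j$ forms a matrix $U_j$ of one of the types

$$\alpha P+\alpha'Q,\qquad PQ,\qquad P^{-1}.$$

Here $\alpha,\alpha'$ are real coefficients, and each operand is $I$, $A$, or one of the stored matrices $\tilde U_1,\dots,\tilde U_{j-1}$. The matrix stored at step $j$ is any $\tilde U_j$ with

$$\|\tilde U_j-U_j\|\le u_j\|U_j\|.\tag{2.1}$$

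The program *computes $f(A)$ to $b$ digits* if, for all choices permitted by (2.1), every inverse exists and $\|\tilde U_m-f(A)\|\le e^{-b}$. The operations, coefficients and tolerances may depend on $A$ and $b$ in any way.

The number of digits retained by operation $j$ is $b_j:=\log(3/u_j)$. We put

$$W_\gamma:=\sum_{j=1}^mb_j^\gamma,\qquad N(L):=\#\{j:b_j>L\}.\tag{2.2}$$

Thus $W_1$ is the total precision.

The *exact results* $V_j$ are those obtained when all truncation errors vanish. They have the form $V_j=v_j(A)$ with scalar functions $v_j$ on the spectrum. A program has *moderate growth* if the moduli of its coefficients and all norms $\|V_j\|$ are at most $e^{\sqrt b}$.

Fix two disjoint compact intervals $\mathcal X,\mathcal Y$ of positive length on which $f$ is defined and continuous. Write

$$f[x,y]:=\frac{f(x)-f(y)}{x-y}\qquad(x\in\mathcal X,\ y\in\mathcal Y).$$

We assume that there is a constant $c_f>0$ such that

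$$\bigl|\det\bigl(f[x_i,y_j]\bigr)_{i,j=1}^r\bigr|\ge\sigma^{c_fr^2}\tag{2.3}$$

for all $r\ge1$, all $0<\sigma\le\frac12$, and all $x_i\in\mathcal X$, $y_i\in\mathcal Y$ with $|x_i-x_k|\ge\sigma$ and $|y_i-y_k|\ge\sigma$ for $i\ne k$. Our assumption on the matrix is that

$$\text{every closed subinterval of }\mathcal X\text{ or }\mathcal Y\text{ of length }e^{-\sqrt b}\text{ contains an eigenvalue of }A.\tag{2.4}$$

The matrix (1.1) has the eigenvalues $5-4\cos(i\pi/(n+1))$, $1\le i\le n$, among others. It therefore satisfies (2.4) for $\mathcal X=[2,3]$, $\mathcal Y=[4,5]$ and $n\ge4\pi e^{\sqrt b}$.

In this section, "large $b$" means $b\ge b_0$, where $b_0$ depends only on $f$, $\mathcal X$ and $\mathcal Y$.

### 2.2 Reduction to a scalar network

A *network* has nodes $0,1,\dots,m$. Each node $j\ge1$ has at most two incoming edges, which start at earlier nodes and may be parallel. Every edge $e$ has a real weight $\omega_e$. For $\tau\in\mathbb R^m$ define

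$$z_0=1,\qquad\hat z_j=\sum_{e:\,i\to j}\omega_ez_i,\qquad z_j=(1+\tau_j)\hat z_j.\tag{2.5}$$

The output $z_m(\tau)$ is a sum over the paths from $0$ to $m$. Each path contributes the product of its edge weights and of the factors $1+\tau_j$ at its nodes $j\ge1$. In particular, $z_m$ is affine in each $\tau_j$ separately.

Setting $\tau_j=-1$ *deletes* node $j$. For $K\subset\{1,\dots,m\}$, let $z^K$ be the output when $\tau_j=0$ for $j\in K$ and all other nodes $j\ge1$ are deleted.

The graph of a program has node $0$ for $A$ and node $j$ for operation $j$. There is an edge into $j$ from each of its operands other than $I$.

**Lemma 2.1** *Let a program compute $f(A)$ to $b$ digits, and put $c_1:=3/\operatorname{dist}(\mathcal X,\mathcal Y)$. For eigenvalues $x\in\mathcal X$ and $y\in\mathcal Y$ of $A$, its graph can be given weights $\omega_e=p_e(x)q_e(y)$ with the following properties.*

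*(a) Let $J\subset\{1,\dots,m\}$. If $\tau_j=-1$ for $j\in J$ and $|\tau_j|\le e^{-b_j}$ for $j\notin J$, then*

$$|z_m(\tau)-f[x,y]|\le c_1\exp\Bigl(-b+\sum_{j\in J}b_j\Bigr).\tag{2.6}$$

*(b) For each $K$, the matrix $(z^K(x,y))_{x,y}$ has rank at most $2^{|K|}$.*

*(c) If the program has moderate growth and $b$ is large, then $|\omega_e|\le e^{2\sqrt b}$.*

*Proof* Work in an orthonormal eigenbasis of $A$ whose first two vectors $e_1,e_2$ belong to $x$ and $y$. Let $\mathcal T$ be the set of matrices that are diagonal except possibly for the entry $(1,2)$. This set is closed under the three operations, and the diagonal of a result depends only on the diagonals of the operands. On $\mathcal T$ define the linear functional

$$\zeta(P):=\frac{P_{11}+P_{12}-P_{22}}{x-y}.$$

Then $\zeta(I)=0$, $\zeta(A)=1$ and $\zeta(f(A))=f[x,y]$. Direct calculation gives

$$\zeta(PQ)=P_{11}\zeta(Q)+\zeta(P)Q_{22},\qquad\zeta(P^{-1})=-\frac{\zeta(P)}{P_{11}P_{22}}.\tag{2.7}$$

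Choose the stored matrices as

$$\tilde U_j:=U_j+\tau_j(x-y)\zeta(U_j)\,e_1e_2^\top.\tag{2.8}$$

Since $|(x-y)\zeta(U_j)|\le3\|U_j\|$, this choice satisfies (2.1) whenever $|\tau_j|\le u_j/3=e^{-b_j}$. All computed matrices lie in $\mathcal T$ and have the same diagonals as the exact results. Moreover, $\zeta(\tilde U_j)=(1+\tau_j)\zeta(U_j)$.

By (2.7), the numbers $\hat z_j=\zeta(U_j)$ and $z_j=\zeta(\tilde U_j)$ satisfy (2.5). Each weight is a coefficient of the program or has one of the forms $v(x)$, $v(y)$, $-v(x)v(y)$, where $v(A)$ is $I$, $A$ or an exact result. The weights are thus independent of $\tau$, have the stated product form, and satisfy (c).

Applying $\zeta$ to $\tilde U_m-f(A)$ proves (2.6) for $J=\emptyset$. An affine function whose modulus is at most $\eta$ on $[-\delta,\delta]$, where $0<\delta\le1$, has modulus at most $\eta/\delta$ at $-1$. Using this successively for the variables $\tau_j$, $j\in J$, we obtain (a).

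At most $2^{|K|}$ paths from $0$ to $m$ have all their non-zero nodes in $K$. Each contributes to $z^K$ a function of $x$ times a function of $y$. This proves (b). □

Assume (2.4). Divide $\mathcal X$ and $\mathcal Y$ into pieces of length $e^{-\sqrt b}$ and select an eigenvalue from every second piece. For large $b$ this gives sets $\Lambda_1\subset\mathcal X$ and $\Lambda_2\subset\mathcal Y$ of $M\ge c\,e^{\sqrt b}$ eigenvalues each, with $c>0$ depending only on the intervals. Within each set, all distances are at least $e^{-\sqrt b}$.

**Lemma 2.2** *Assume (2.3) and (2.4), and let $b$ be large. Let $G$ be a matrix indexed by $\Lambda_1\times\Lambda_2$ of rank at most $b^{1/10}$. Then the proportion of pairs $(x,y)$ with*

$$|G(x,y)-f[x,y]|\le\exp(-b^{3/4})\tag{2.9}$$

*is less than $\exp(-b^{1/5})$.*

*Proof* Call a pair good if it satisfies (2.9), and suppose that the proportion of good pairs is $\delta\ge\exp(-b^{1/5})$. Put $r:=\lfloor b^{1/10}\rfloor+1$. Draw $x_1,\dots,x_r\in\Lambda_1$ and $y_1,\dots,y_r\in\Lambda_2$ uniformly and independently.

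Let $\pi_0$ be the proportion of those $y$ for which all pairs $(x_i,y)$ are good. Jensen's inequality gives $\mathbb E\pi_0\ge\delta^r$. A second application shows that all $r^2$ pairs $(x_i,y_j)$ are good with probability

$$\mathbb E\pi_0^r\ge\delta^{r^2}\ge\exp(-4b^{2/5}).$$

The probability that some point is drawn twice is at most $r^2/M$, which is smaller for large $b$. Hence there is an $r\times r$ submatrix consisting of good pairs.

This submatrix of $G$ is singular. The smallest singular value of $(f[x_i,y_j])$ is therefore at most $r\exp(-b^{3/4})$. The others are at most $c_2r$, where $c_2:=1+\max_{\mathcal X\times\mathcal Y}|f[x,y]|$. Now (2.3) with $\sigma=e^{-\sqrt b}$ yields

$$\exp(-4c_fb^{7/10})\le|\det(f[x_i,y_j])|\le(c_2r)^r\exp(-b^{3/4}).$$

This is false for large $b$. □

**Remark 2.3** Only the errors (2.8) will be used, and they do not change the eigenvalues of any computed matrix. A method that determines its coefficients, tolerances and stopping index from traces, determinants or eigenvalues of the iterates follows one fixed program under all these errors. The bounds below apply to that program.

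### 2.3 Programs of moderate growth

We assign to each node an interval, which describes the positions of the digits it retains. If the total precision is small, some range of positions is covered by few intervals. The next lemma shows that the corresponding nodes already determine the output to many digits.

**Lemma 2.4** *Consider a network with nodes $0,\dots,q$ and weights of modulus at most $H$, where $H\ge1$. Let $\theta,b_1,\dots,b_q>0$ and $\varphi\in\mathbb R$. Suppose that*

$$|z_q(\tau)-\varphi|\le e^{-\theta}\qquad\text{whenever }|\tau_j|\le e^{-b_j}\text{ for all }j.\tag{2.10}$$

*Then there is a set $K\subset\{1,\dots,q\}$ with*

$$|K|\le\frac2\theta\sum_{j=1}^q\min(b_j,\theta),\qquad|z^K-\varphi|\le e^{-\theta}+(4H)^q\exp\Bigl(-\frac\theta{4q+2}\Bigr).\tag{2.11}$$

*Proof* For $i\le j$, let $w_{ij}$ be the sum, over all paths from $i$ to $j$, of the products of their edge weights, with $w_{jj}=1$. Then $|w_{ij}|\le(2H)^{j-i}$. Expanding the factors $1+\tau_j$ along each path gives

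$$z_q(\tau)-z_q(0)=\sum_{k\ge1}\ \sum_{1\le j_1<\dots<j_k\le q}w_{0j_1}w_{j_1j_2}\cdots w_{j_kq}\;\tau_{j_1}\cdots\tau_{j_k}.\tag{2.12}$$

Let $a_j$ be the maximum of $|\hat z_j(\tau)|$ over the box in (2.10). We claim that

$$|w_{0j}|\le a_j,\qquad e^{-b_i}a_i|w_{ij}|\le a_j\quad(1\le i<j),\qquad e^{-b_i}a_i|w_{iq}|\le e^{-\theta}\quad(1\le i\le q).\tag{2.13}$$

The first inequality follows from $\hat z_j(0)=w_{0j}$. For the others, choose $\tau_1,\dots,\tau_{i-1}$ so that $|\hat z_i|=a_i$, and put $\tau_k=0$ for $k>i$. The two choices $\tau_i=\pm e^{-b_i}$ give values of $\hat z_j$ at distance $2e^{-b_i}a_i|w_{ij}|$, and values of $z_q$ at distance $2e^{-b_i}a_i|w_{iq}|$. These distances are at most $2a_j$ and $2e^{-\theta}$, respectively. This proves (2.13).

To each node with $a_j>0$ assign the *window*

$$[-\log a_j,\ -\log a_j+b_j].$$

The endpoints of the windows divide $(0,\theta)$ into at most $2q+1$ open intervals. Put $\ell:=\theta/(4q+2)$. The intervals of length at least $\ell$ have total length at least $\theta/2$. The integral over $(0,\theta)$ of the number of windows covering a point is at most $\sum_j\min(b_j,\theta)$. Consequently one of these intervals, say $(s,s')$ with $s'-s\ge\ell$, is contained in at most $\frac2\theta\sum_j\min(b_j,\theta)$ windows. Let $K$ be the set of the corresponding nodes.

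Every other window is disjoint from $(s,s')$. Hence each node $j\ge1$ outside $K$ is of one of two kinds:

$$\text{early: }\ e^{-b_j}a_j\ge e^{-s},\qquad\qquad\text{late: }\ a_j\le e^{-s'}.$$

Nodes with $a_j=0$ are late. Since $0\le s$, $s+\ell\le s'$ and $s'\le\theta$, the inequalities (2.13) imply

$$\begin{aligned}|w_{0j}|&\le e^{-\ell}&&\text{if }j\text{ is late},\\|w_{ij}|&\le e^{-\ell}&&\text{if }i<j,\ i\text{ is early and }j\text{ is late},\\|w_{iq}|&\le e^{-\ell}&&\text{if }i\text{ is early}.\end{aligned}$$

Now put $\tau_j=0$ for $j\in K$ and $\tau_j=-1$ otherwise. Only sequences of early and late nodes remain in (2.12). Such a sequence begins with a late node, or ends with an early node, or contains an early node immediately followed by a late one. In each case one factor has modulus at most $e^{-\ell}$, and the product of the others has modulus at most $(2H)^q$.

There are fewer than $2^q$ sequences, so $|z^K-z_q(0)|\le(4H)^qe^{-\ell}$. Together with (2.10) at $\tau=0$, this proves (2.11). □

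**Theorem 2.5** *Assume (2.3) and (2.4), and let $b$ be large. Every program of moderate growth that computes $f(A)$ to $b$ digits satisfies*

$$\sum_{j=1}^m\min(b_j,b)>\frac1{40}\,b\log_2b.\tag{2.14}$$

*Proof* Suppose that (2.14) fails. We first reduce the number of nodes. Let $D_t$ be the set of nodes $j\ge1$ whose shortest path to $m$ has exactly $t$ edges. These sets are disjoint, and $|D_t|\le2^t$. Hence there is a $t$ with $1\le t\le\lfloor\frac15\log_2b\rfloor$ and

$$\sum_{j\in D_t}\min(b_j,b)\le\frac{b\log_2b}{40\lfloor\frac15\log_2b\rfloor}\le\frac b4.$$

In particular, $b_j<b$ on $D_t$, and $\sum_{j\in D_t}b_j\le b/4$.

Delete $D_t$. Every edge into $D:=D_0\cup\dots\cup D_{t-1}$ starts in $\{0\}\cup D\cup D_t$. The output is therefore that of the network on $\{0\}\cup D$, and

$$q:=|D|<2^t\le b^{1/5}.$$

The set $D$ does not depend on the eigenvalues $x,y$.

Fix $(x,y)\in\Lambda_1\times\Lambda_2$. By Lemma 2.1(a), the reduced network has error at most $c_1e^{-3b/4}\le e^{-b/2}$ whenever $|\tau_j|\le e^{-b_j}$ for $j\in D$. Apply Lemma 2.4 with $\varphi=f[x,y]$, $\theta=b/2$ and $H=e^{2\sqrt b}$. We obtain a set $K=K(x,y)\subset D$ with

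$$|K|\le\frac4b\sum_{j\in D}\min(b_j,b)\le\frac1{10}\log_2b$$

and, for large $b$,

$$|z^K(x,y)-f[x,y]|\le e^{-b/2}+\exp\bigl(3b^{7/10}-\tfrac1{12}b^{4/5}\bigr)\le\exp(-b^{3/4}).$$

The set $D$ has at most $2^q\le\exp(b^{1/5})$ subsets. Thus one set $K$ occurs for a proportion of at least $\exp(-b^{1/5})$ of all pairs. By Lemma 2.1(b), the matrix $G=z^K$ has rank at most $b^{1/10}$. This contradicts Lemma 2.2. □

**Corollary 2.6** *Under the assumptions of Theorem 2.5,*

$$W_\gamma>\frac1{40}\,b^\gamma\log_2b\qquad(0\le\gamma\le1).$$

*Proof* Use $b_j^\gamma\ge b^{\gamma-1}\min(b_j,b)$. □

### 2.4 The case of unrestricted growth

The next theorem requires no bound on the coefficients or the intermediate results. It estimates the number of accurate operations when operations with at most $L$ digits are free of charge.

**Theorem 2.7** *Assume (2.3) and (2.4), and let $b$ be large. Every program that computes $f(A)$ to $b$ digits satisfies*

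$$N(L)\ge\min\Bigl(\frac b{2L},\ \frac1{10}\log_2b\Bigr)\qquad(0<L\le b/4).\tag{2.15}$$

*Proof* We may assume that $N(L)\le\frac1{10}\log_2b$. Call a node $j\ge1$ accurate if $b_j>L$.

If $m$ is not accurate, put $K=\emptyset$ and $J=\{m\}$. Otherwise let $K$ consist of the nodes joined to $m$ by a directed path of accurate nodes, including $m$ itself. Let $J$ consist of the nodes $j\ge1$ outside $K$ that have an edge into $K$. At most $2|K|$ edges end in $K$, and at least $|K|-1$ of them start in $K$.

In both cases $|J|\le N(L)+1$, and no node of $J$ is accurate. If we delete $J$ and put $\tau_j=0$ elsewhere, the output is $z^K$. Its rank is at most $2^{|K|}\le b^{1/10}$. By Lemma 2.2 it violates (2.9) for some pair, so (2.6) gives

$$\exp(-b^{3/4})<c_1\exp\bigl(-b+(N(L)+1)L\bigr).$$

Hence $N(L)L>b-L-b^{3/4}-\log c_1\ge b/2$ for large $b$. □

**Corollary 2.8** *Under the assumptions of Theorem 2.7,*

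$$W_1\ge\frac b2\log\frac{\log_2b}{20},\qquad W_\gamma\ge\frac1{10}\,b^\gamma(\log_2b)^{1-\gamma}\quad(0\le\gamma<1).$$

*Proof* Put $L_0:=5b/\log_2b$. Insert (2.15) into $W_1\ge\int_{L_0}^{b/4}N(L)\,dL$ and $W_\gamma\ge N(L_0)L_0^\gamma$. □

**Remark 2.9** Theorem 2.7 remains true if the operations with $b_j\le L$ may also solve uniquely solvable Sylvester equations $P\Delta+\Delta Q=F$, or take principal square roots of matrices with positive eigenvalues. Both operations preserve $\mathcal T$. Applying (2.7) to the defining equation shows that $\zeta$ of the result is a linear combination of the values of $\zeta$ at the operands, with weights depending only on the diagonals. Hence (2.6) still holds. The product form of the weights and the bound of two incoming edges were used only at the nodes of $K$.

## 3 Verification of the determinant condition

We now check (2.3). Write $\mathcal V(x):=\prod_{i<k}(x_k-x_i)$, and recall Cauchy's formula

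$$\det\Bigl(\frac1{x_i+t_k}\Bigr)_{i,k=1}^r=\frac{\mathcal V(x)\mathcal V(t)}{\prod_{i,k}(x_i+t_k)}.\tag{3.1}$$

For points as in (2.3) we have $|\mathcal V(x)\mathcal V(y)|\ge\sigma^{r^2}$.

### 3.1 General framework

**Lemma 3.1** *Let $\mathcal X,\mathcal Y\subset(0,\infty)$. Suppose that*

$$f[x,y]=c\int_0^\infty\frac{\rho(t)\,dt}{(x+t)(y+t)}\tag{3.2}$$

*with a constant $c\ne0$ and a positive continuous function $\rho$. Then (2.3) holds.*

*Proof* The integral form of the Cauchy–Binet formula (Andréief's identity), combined with (3.1), gives

$$\det(f[x_i,y_j])=c^r\,\mathcal V(x)\mathcal V(y)\int_{0<t_1<\dots<t_r}\frac{\mathcal V(t)^2\prod_k\rho(t_k)}{\prod_{i,k}(x_i+t_k)(y_i+t_k)}\,dt.$$

The integrand is positive. Restrict the integral to

$$1+\frac{k-1}r\le t_k\le1+\frac{k-1/2}r\qquad(1\le k\le r).$$

This box lies in $[1,2]^r$ and has volume $(2r)^{-r}$. On it, $\mathcal V(t)^2\ge(2r)^{-r(r-1)}$. The modulus of the determinant is therefore at least $(\sigma/(Cr))^{r^2}$, with $C$ independent of $r$, $\sigma$ and the points.

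Separation implies $r\le1+\operatorname{length}(\mathcal X)/\sigma$. Since $\sigma\le\frac12$, the quantity $\sigma/(Cr)$ is at least a fixed power of $\sigma$. □

### 3.2 Application to powers, the logarithm and the sign function

For $f(x)=x^p$ with $0<|p|<1$, the standard integral representation of the power gives (3.2) with $c=\sin(\pi p)/\pi$ and $\rho(t)=t^p$. For $f(x)=\log x$, formula (3.2) holds with $c=1$ and $\rho=1$.

For the sign function choose $\mathcal X\subset(0,\infty)$ and $\mathcal Y\subset(-\infty,0)$. Then $f[x,y]=2/(x-y)$. By (3.1), the modulus of the determinant is at least $(\sigma/C)^{r^2}$, and (2.3) follows.

Thus the results of Sect. 2 apply to $A^p$, $\log A$ and $\operatorname{sign}(A)$, and in particular to $A^{1/2}$ and $A^{-1/2}$.

## 4 Examples of optimal iterations

In this section the spectrum of $A$ lies in $[1,\kappa]$, and $b\ge2$. Constants may depend on $\kappa$ and $\gamma$, but not on $b$, on $A$ or on its size. The programs use only linear combinations and products.

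A starting value of any fixed accuracy has cost $O(1)$. It suffices to approximate $f$ on $[1,\kappa]$ by a fixed polynomial and to evaluate it with a sufficiently small fixed tolerance.

### 4.1 Newton iteration for the inverse

For comparison, we record the cost of the known strategy from [5,15].

**Proposition 4.1** *For every $\gamma>0$, iteration (1.2) computes $A^{-1}$ to $b$ digits with $W_\gamma=O(b^\gamma)$.*

*Proof* Suppose that $\|X-A^{-1}\|\le\delta\le1$. We have

$$A^{-1}-X(2I-AX)=(A^{-1}-X)A(A^{-1}-X).$$

A step whose three operations have tolerance $\delta^2$ therefore gives an error of at most $C_1\delta^2$, for some $C_1\ge1$. Starting with error at most $1/(2C_1)$, we obtain the bounds $\delta_k=2^{-2^k}/C_1$. Step $k$ costs $O(2^{\gamma k})$, and the last step has $2^k=O(b)$. □

### 4.2 Iterations for the square root

#### 4.2.1 The coupled iteration at full accuracy

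**Proposition 4.2** *Iteration (1.3) with $Y_0=A/\kappa$ and $Z_0=I$ gives a program that computes $\sqrt A$ to $b$ digits, with $m=O(\log b)$ and all $b_j=O(b)$. Its coefficients and exact results are bounded independently of $b$.*

*Proof* The exact iterates are polynomials in $A$ and satisfy $Y_k=Y_0Z_k$. Each eigenvalue $p_k$ of $Z_kY_k$ obeys

$$1-p_{k+1}=\tfrac14(1-p_k)^2(4-p_k),\qquad1/\kappa\le p_0\le1.$$

Hence $0\le1-p_k\le(1-1/\kappa)^{2^k}$. The corresponding eigenvalues of $Y_k$ and $Z_k$ are positive and equal $\sqrt{p_0p_k}$ and $\sqrt{p_k/p_0}$. All exact results are therefore bounded, and $\|\sqrt\kappa\,Y_k-\sqrt A\|\le e^{-b}/2$ for some $k=O(\log b)$.

Use one tolerance $u$ throughout. If the operands of an operation have errors at most $\delta\le1$, its stored result has error at most $C(\delta+u)$, with $C\ge1$. By induction, the error after $j$ operations is at most $(2C)^ju$, as long as this number is at most one. The choice $u=\frac12e^{-b}(2C)^{-m}$ proves the assertion. □

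The same proof applies to $A^{-1/2}$, using $Z_k/\sqrt\kappa$. It also applies to $\operatorname{sign}(A)=A(A^2)^{-1/2}$ for an indefinite $A$ such that the spectrum of $A^2$ lies in $[1,\kappa]$.

#### 4.2.2 Newton iteration with nested refinement

We now solve the Lyapunov equation in Newton's method by the recursive refinement of [9]. Put $B:=\sqrt A$, $\omega:=1/(2\sqrt\kappa)$ and $\mathcal L_X\Delta:=X\Delta+\Delta X$.

If $\|X-B\|\le\frac12$, then $\|I-2\omega X\|\le1-\omega$. The identity

$$\Delta-\omega\mathcal L_X\Delta=\tfrac12(I-2\omega X)\Delta+\tfrac12\Delta(I-2\omega X)$$

and the Neumann series give

$$\|\mathrm{id}-\omega\mathcal L_X\|\le1-\omega,\qquad\|\mathcal L_X^{-1}\|\le1,\qquad\|\mathcal L_X\|\le2/\omega.\tag{4.1}$$

**Lemma 4.3** *Let $\eta_k:=\frac12\,2^{-2^k}$. There are programs $S_k$ with inputs $X$ and $F$ that return, for $\|X-B\|\le\frac12$ and all permitted errors, a matrix $\Delta$ with*

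$$\|F-\mathcal L_X\Delta\|\le\eta_k\|F\|.\tag{4.2}$$

*The operations of $S_k$ are divided into levels $i=0,\dots,k$. Level $i$ has $O(2^{k-i})$ operations, each retaining $O(2^i)$ digits.*

*Proof* For $S_0$, start with $\Delta=\omega F$ and apply the Richardson iteration $\Delta\mapsto\Delta+\omega(F-\mathcal L_X\Delta)$. By (4.1), a fixed number of exact steps reduces the residual to at most $\|F\|/8$. Truncation with tolerance $u$ changes it by at most $Cu\|F\|$. Thus a fixed tolerance gives (4.2) with $\eta_0=\frac14$.

Suppressing the input $X$, define $S_{k+1}$ by

$$\Delta_1=S_k(F),\qquad F_1=F-X\Delta_1-\Delta_1X,\qquad\Delta_2=S_k(F_1),\qquad\Delta=\Delta_1+\Delta_2.$$

The five new operations form level $k+1$ and have tolerance $u$. By (4.1) and (4.2), $\|\Delta_1\|\le2\|F\|$ and $\|\Delta_2\|\le2\|F_1\|$. The errors $E_1$ and $E_2$ committed in forming $F_1$ and $\Delta$ therefore have norm at most $Cu\|F\|$. For the computed matrices,

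$$F-\mathcal L_X\Delta=(F_1-\mathcal L_X\Delta_2)-E_1-\mathcal L_XE_2,\qquad\|F_1\|\le(\eta_k+Cu)\|F\|.$$

The new residual is at most $(\eta_k^2+C_0u)\|F\|$, for some $C_0\ge1$. Choose $u=\eta_k^2/C_0$ and use $2\eta_k^2=\eta_{k+1}$. The operation counts follow from the recursion. □

**Proposition 4.4** *There is a program computing $\sqrt A$ to $b$ digits with $N(L)=O(b/L)$ for all $L\ge1$, and with $W_\gamma=O(b^\gamma)$ for every $\gamma>1$.*

*Proof* Let $E:=B-X$ and $\|E\|\le\delta\le\frac12$. Take the least $l$ with $\eta_l\le\delta$, and compute

$$F=A-X^2,\qquad\Delta=S_l(F),\qquad X'=X+\Delta.$$

Use tolerance $\delta^2$ for the three operations outside $S_l$.

Since $A-X^2=\mathcal L_XE+E^2$, the computed $F$ satisfies $\|F-\mathcal L_XE\|\le C\delta^2$ and $\|F\|\le C\delta$. By (4.1) and (4.2), $\|\Delta-E\|\le C\delta^2$. Hence $\|X'-B\|\le C_1\delta^2$ for some $C_1\ge1$.

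As in Sect. 4.1, we obtain the error bounds $\delta_k=2^{-2^k}/C_1$ and stop with $2^k=O(b)$. Step $k$ uses $l=k+O(1)$. Assign its three outer operations to level $k$, and the starting procedure to level $0$. The whole program then has $O(b\,2^{-i})$ operations at level $i$, each retaining $O(2^i)$ digits, and only levels with $2^i=O(b)$ occur. Both assertions follow by summing geometric series. □

#### 4.2.3 Optimality

**Theorem 4.5** *Fix $\kappa>1$ and intervals $\mathcal X,\mathcal Y\subset[1,\kappa]$ as in Sect. 2.1. Let $b$ be sufficiently large, and let the symmetric matrix $A$ have its spectrum in $[1,\kappa]$ and satisfy (2.4). The following statements hold for programs computing $\sqrt A$ to $b$ digits, with constants depending only on $\kappa$, $\gamma$ and the intervals.*

*(a) For $0\le\gamma\le1$, the optimal $W_\gamma$ among programs of moderate growth is $\Theta(b^\gamma\log b)$.*

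*(b) For $\gamma>1$, the optimal $W_\gamma$ is $\Theta(b^\gamma)$, with or without the growth restriction.*

*(c) For each $1\le L\le b/4$, the optimal $N(L)$ is $\Theta(\min(b/L,\log b))$, with or without the growth restriction.*

*Proof* The programs of Propositions 4.2 and 4.4 have bounded coefficients and bounded exact results, so they have moderate growth for large $b$. They give all the upper bounds.

By Sect. 3.2, the lower bounds in (a) and (c) follow from Corollary 2.6 and Theorem 2.7. For (b), both choices $\tilde U_m=(1\pm u_m)U_m$ are permitted. Hence $u_m\|U_m\|\le e^{-b}$, while $\|U_m\|\ge1-e^{-b}$. It follows that $b_m\ge b$. □

For large $b$, no single program of moderate growth attains (c) for all $L$ simultaneously. Such a program would satisfy

$$\sum_j\min(b_j,b)=\int_0^bN(L)\,dL=O(b\log\log b),$$

contrary to Theorem 2.5.

## 5 Concluding remarks

Gradual tightening of the tolerance saves a factor of order $\log b$ in the total precision of the Newton iteration for the inverse. For well-conditioned square roots with dense spectrum and worst-case truncation errors, no program of moderate growth improves on the coupled iteration at full accuracy by more than a constant factor. If an operation costs a power $\gamma>1$ of its number of digits, nested refinement does save the factor $\log b$.

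These statements are asymptotic, and we have not tried to optimise the constant $1/40$ or the large threshold $b_0$. We have not removed the growth restriction from the sharp bound. Without it, our results place the optimal total precision of the square root between the orders $b\log\log b$ and $b\log b$.

## References

1. Banks, J., Garza-Vargas, J., Kulkarni, A., Srivastava, N.: Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. Found. Comput. Math. **23**, 1959–2047 (2023)
2. Bauer, F.L.: Computational graphs and rounding error. SIAM J. Numer. Anal. **11**, 87–96 (1974)
3. Brent, R.P.: Fast multiple-precision evaluation of elementary functions. J. ACM **23**, 242–251 (1976)
4. Gao, B., Kressner, D., Shao, M.: A mixed precision algorithm for the matrix square root. arXiv:2607.12430 (2026)
5. Hackbusch, W., Khoromskij, B.N., Tyrtyshnikov, E.E.: Approximate iterations for structured matrices. Numer. Math. **109**, 365–383 (2008)
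6. Higham, N.J.: Newton's method for the matrix square root. Math. Comp. **46**, 537–549 (1986)
7. Higham, N.J.: Stable iterations for the matrix square root. Numer. Algorithms **15**, 227–242 (1997)
8. Higham, N.J.: Functions of Matrices: Theory and Computation. SIAM, Philadelphia (2008)
9. Kiełbasiński, A.: Iterative refinement for linear systems in variable-precision arithmetic. BIT **21**, 97–103 (1981)
10. Kővári, T., Sós, V.T., Turán, P.: On a problem of K. Zarankiewicz. Colloq. Math. **3**, 50–57 (1954)
11. Kung, H.T.: The computational complexity of algebraic numbers. SIAM J. Numer. Anal. **12**, 89–96 (1975)
12. Miller, W.: Computational complexity and numerical stability. SIAM J. Comput. **4**, 97–107 (1975)
13. Morgenstern, J.: Note on a lower bound of the linear complexity of the fast Fourier transform. J. ACM **20**, 305–306 (1973)
14. Moussa, J.E.: Minimax separation of the Cauchy kernel. arXiv:1909.06911 (2019)
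15. Oseledets, I.V., Tyrtyshnikov, E.E.: Approximate inversion of matrices in the process of solving a hypersingular integral equation. Comput. Math. Math. Phys. **45**, 302–313 (2005)
16. Valiant, L.G.: Graph-theoretic arguments in low-level complexity. In: Mathematical Foundations of Computer Science 1977. Lecture Notes in Computer Science, vol. 53, pp. 162–176. Springer, Berlin (1977)
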